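# When can a multiplier separate two time-invariant nonlinear systems? A matrix homotopy condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IQC theorem for two nonlinear systems and the doubly-hard separation result of Carrasco and Seiler both start from a positive-negative multiplier. We determine the pairs of causal, bounded, time-invariant systems for which one exists. The homotopy parameter is replaced by a constant matrix that couples copies of the two systems. A bounded measurable positive-negative multiplier separates the pair if and only if the finite-energy trajectories of these networks obey one gain bound for all contractive matrices. Multipliers without sign conditions correspond in the same way to orthogonal matrices. In both cases the best multiplier bound equals the worst network gain. If both systems have exponentially fading memory and one is strictly proper, the positive-negative multiplier can be taken rational, with a doubly-hard factorization. Two further results use a discontinuous second system. Every nonlinear system with exponentially fading memory belongs to a loop that is uniformly stable along the scalar homotopy but admits no multiplier. Every nonzero stable rational system belongs to a loop that is covered by the IQC theorem but admits no positive-negative multiplier.

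## 1. Motivation

Carrasco and Seiler (2017) compare two stability tests for a loop of two nonlinear systems $\Delta_1$ and $\Delta_2$. One comes from the IQC theorem (Megretski and Rantzer, 1997) and asks for a multiplier that separates $\tau\Delta_1$ from $\tau\Delta_2$ for all $\tau\in[0,1]$. The other comes from graph separation (Teel, 1996) and uses a doubly-hard factorization of a positive-negative multiplier. For rational multipliers, and apart from well-posedness, they find that the two tests accept the same pairs. They leave open whether the IQC theorem accepts more pairs when one system is linear.

This paper asks which pairs are accepted. The natural guess is the pairs whose loop is uniformly stable along the homotopy. The guess is right for two linear systems and wrong in general. It becomes right for time-invariant systems once $\tau$ is allowed to be a matrix.

The closest converse results are of three kinds.

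- **Two given linear systems.** Stability implies quadratic separation (Iwasaki and Hara, 1998). Robustness to scalings, congruences or unitary factors implies separation by a structured multiplier (Meinsma et al., 1997; Ringh et al., 2026; Zhang et al., 2025). These results are proved one frequency at a time.
- **A given multiplier.** Stability against all systems that satisfy a prescribed quadratic constraint forces the complementary constraint (Khong and van der Schaft, 2018; Khong and Kao, 2021).
- **A linear system and an enlarged uncertainty class.** Scaling tests become exact against operator-valued or time-varying perturbations (Bercovici et al., 1990; Megretski and Treil, 1993; Meinsma et al., 2000). Kharitenko and Scherer (2022) show that the discrete-time O'Shea–Zames–Falb test is exact for $G\otimes I_n$ against all slope-restricted nonlinearities on $\mathbb R^n$, with $n$ arbitrary. Without this lifting it is not exact (Kharitenko, 2026).

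We borrow the idea of lifting from the third group. Here, however, both systems are fixed and may be nonlinear and dynamic, no family of multipliers is prescribed, and the lifted loop contains only copies of the two systems and a constant matrix. That separation is sufficient for the stability of such networks is a familiar principle (Jönsson and Kao, 2010; Lestas, 2012). Our contribution is the converse, with the exact gain, and its consequences for the comparison of the two theories.

Section 2 defines the networks and Section 3 proves the main theorem. Section 4 passes to rational multipliers and doubly-hard factorizations. Section 5 gives two examples. Section 6 determines the role of linearity, and Section 7 concludes. The technical lemmas are proved in the Appendix.

## 2. Separation and matrix homotopy

Signals are real, defined on $[0,\infty)$, and extended by zero to negative times. The norms of $\mathcal L_2[0,\infty)$ and $\mathcal L_2[0,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$, and $S_h$ is the delay by $h\ge0$. A *system* is a causal operator $\Delta$ on $\mathcal L_{2e}$ that is bounded ($\|\Delta v\|_T\le c\|v\|_T$) and time-invariant ($\Delta S_h=S_h\Delta$). Throughout, $\Delta_1:\mathcal L_{2e}^m\to\mathcal L_{2e}^l$ and $\Delta_2:\mathcal L_{2e}^l\to\mathcal L_{2e}^m$ are systems.

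A *multiplier* is a bounded measurable Hermitian-valued function $\Pi$ of size $m+l$ with $\Pi(-j\omega)=\overline{\Pi(j\omega)}$. Its quadratic form is

$$\sigma_\Pi(v,w)=\frac1{2\pi}\int_{-\infty}^{\infty}\begin{bmatrix}\hat v\\ \hat w\end{bmatrix}^*\begin{bmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{12}^*&\Pi_{22}\end{bmatrix}\begin{bmatrix}\hat v\\ \hat w\end{bmatrix}d\omega .$$

It is *positive-negative* if $\Pi_{11}\ge\delta I$ and $\Pi_{22}\le-\delta I$ almost everywhere, for some $\delta>0$.

**Definition 1 (Separation).** $\Pi$ *separates* $(\Delta_1,\Delta_2)$ if there is $\epsilon>0$ such that, for all $v,u\in\mathcal L_2$,

$$\sigma_\Pi(v,\Delta_1v)\ge0,\qquad \sigma_\Pi(\Delta_2u,u)\le-\epsilon\|u\|^2. \tag{1}$$

These are the IQC and the strict inverse-graph IQC of Carrasco and Seiler (2017). Their truncated versions, for any stable factorization of $\Pi$, imply (1) as $T\to\infty$. A pair that cannot be separated therefore fails the truncated conditions too.

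**Definition 2 (Network).** For $K\in\mathbb R^{q\times p}$, the *network* $K$ consists of $p$ copies of $\Delta_1$ and $q$ copies of $\Delta_2$, connected by

$$w_i=\Delta_1v_i,\quad y_k=\Delta_2u_k,\quad v_i=\sum_kK_{ki}y_k+r_i,\quad u_k=\sum_iK_{ki}w_i+d_k .$$

We abbreviate this to

$$v=K^\top\Delta_2u+r,\qquad u=K\Delta_1v+d. \tag{2}$$

Let $\Gamma(K)\in(0,\infty]$ be the infimum of the numbers $\gamma>0$ such that every $\mathcal L_2$ solution of (2) satisfies

$$\|v\|^2+\|u\|^2\le\gamma^2(\|r\|^2+\|d\|^2).$$

For $K=\tau\in[0,1]$ the network is the loop of $\tau\Delta_1$ and $\tau\Delta_2$. We consider scalar, orthogonal and contractive couplings, the last two of all sizes:

$$\Gamma_{\rm s}=\sup_{\tau\in[0,1]}\Gamma(\tau),\qquad \Gamma_{\rm o}=\sup_{K\text{ orthogonal}}\Gamma(K),\qquad \Gamma_{\rm c}=\sup_{\|K\|\le1}\Gamma(K).$$

A network is *well-posed* if $(v,u)\mapsto(r,d)$ has a causal inverse on $\mathcal L_{2e}$, and *stable* if this inverse is also bounded. A stable network has closed-loop gain $\Gamma(K)$. The converse is the homotopy argument of Megretski and Rantzer (1997).

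**Lemma 1.** *If the networks $\tau K$, $\tau\in[0,1]$, are well-posed and $\gamma=\sup_\tau\Gamma(\tau K)$ is finite, then they are all stable.*

**Proof:** Write $\xi=(v,u)$, $\Lambda\xi=(K^\top\Delta_2u,K\Delta_1v)$ and $F_\tau=I-\tau\Lambda$. If the network $\tau K$ is stable, then $F_\tau^{-1}$ is causal with gain at most $\gamma$. Hence

$$\|\xi\|_T\le\gamma\|F_\tau\xi\|_T\le\gamma\|F_{\tau'}\xi\|_T+\gamma|\tau-\tau'|\,\|\Lambda\|\,\|\xi\|_T .$$

Stability thus extends from $\tau=0$ to $[0,1]$ in steps of fixed length. ∎

## 3. Existence of separating multipliers

To bound a gain we include the disturbances in the two IQCs. Consider, for all $v,r,u,d\in\mathcal L_2$,

$$\sigma_\Pi(v-r,\Delta_1v)\ge\|v\|^2-\gamma^2\|r\|^2, \tag{3}$$

$$\sigma_\Pi(\Delta_2u,u-d)\le-\|u\|^2+\gamma^2\|d\|^2. \tag{4}$$

Each condition involves a single copy of a single system.

For a family $v=(v_1,\dots,v_p)$ of $\mathcal L_2$ signals, let $V(\omega)$ be the matrix with rows $\hat v_i(j\omega)^*$, and use capital letters likewise for other families. We put $\|V\|^2=\frac1\pi\int_0^\infty\|V(\omega)\|_F^2\,d\omega$, which equals $\|v\|^2$. Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ will denote the trace norm.

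The first lemma shows that large constant couplings imitate frequency-dependent ones, causal or not.

**Lemma 2.** *Let $v$ and $u$ be families of $p$ and $q$ signals in $\mathcal L_2$, with $w=\Delta_1v$ and $y=\Delta_2u$. Let $K:(0,\infty)\to\mathbb C^{q\times p}$ be measurable with $\|K(\omega)\|\le1$. If $\Gamma_{\rm c}<\infty$, then*

$$\|v\|^2+\|u\|^2\le\Gamma_{\rm c}^2\left(\|V-K^*Y\|^2+\|U-KW\|^2\right).$$

*If $K$ is unitary-valued, the same statement holds with $\Gamma_{\rm o}$ in place of $\Gamma_{\rm c}$.*

**Proof:** See Appendix A. ∎

The second lemma finds a coupling between two families whose spectra almost agree.

**Lemma 3.** *Let $X=[V\ \ W]\in\mathbb C^{p\times(m+l)}$ and $\tilde X=[Y\ \ U]\in\mathbb C^{q\times(m+l)}$, and let $P,Q\ge0$ have sizes $m$ and $l$. There is a contraction $K\in\mathbb C^{q\times p}$ with*

$$\|V-K^*Y\|_F^2+\|U-KW\|_F^2\le\|X^*X-\tilde X^*\tilde X+\operatorname{diag}(P,-Q)\|_1 .$$

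*If $P=0$, $Q=0$ and $p=q\ge m+l$, then $K$ can be taken unitary.*

**Proof:** See Appendix B. ∎

**Theorem 1.** *For any two causal, bounded, time-invariant systems, with $\inf\emptyset=\infty$,*

$$\Gamma_{\rm o}=\inf\{\gamma>0:\text{ some multiplier satisfies (3) and (4)}\},$$

$$\Gamma_{\rm c}=\inf\{\gamma>0:\text{ some positive-negative multiplier satisfies (3) and (4)}\}.$$

**Proof:** *A multiplier bounds every network.* Take an $\mathcal L_2$ solution of (2). In the difference

$$\sum_k\sigma_\Pi(y_k,(Kw)_k)-\sum_i\sigma_\Pi((K^\top y)_i,w_i) \tag{5}$$

the terms in $\Pi_{12}$ cancel. The remaining integrand is

$$\operatorname{tr}\big(\Pi_{11}Y^*(I-KK^\top)Y\big)-\operatorname{tr}\big(\Pi_{22}W^*(I-K^\top K)W\big).$$

So (5) vanishes if $K$ is orthogonal. It is nonnegative if $\|K\|\le1$, $\Pi_{11}\ge0$ and $\Pi_{22}\le0$. Since $K^\top y=v-r$ and $Kw=u-d$, conditions (3) and (4) bound (5) above by $\gamma^2(\|r\|^2+\|d\|^2)-\|v\|^2-\|u\|^2$. Hence $\Gamma(K)\le\gamma$ in both cases.

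*The networks produce a multiplier.* Let $\Gamma_{\rm c}<\gamma<\infty$, and define $\mu>0$ by $\Gamma_{\rm c}^{-2}=\gamma^{-2}+\mu^{-1}$.

Let $\mathcal E$ be the real Banach space of integrable Hermitian-valued functions on $(0,\infty)$, with $\|Z\|_{\mathcal E}=\frac1\pi\int_0^\infty\|Z\|_1\,d\omega$. Its dual is the space of multipliers, under the pairing $\langle\Pi,Z\rangle=\frac1\pi\int_0^\infty\operatorname{tr}(\Pi Z)\,d\omega$. For $x\in\mathcal L_2^{m+l}$ put $Z[x]=\hat x\hat x^*$, so that $\langle\Pi,Z[x]\rangle=\sigma_\Pi(x)$. Let $\mathcal C\subset\mathcal E\times\mathbb R$ be the convex cone generated by the elements

$$\big(Z[v-r,\Delta_1v],\ \|v\|^2-\gamma^2\|r\|^2\big),\quad \big(-Z[\Delta_2u,u-d],\ \|u\|^2-\gamma^2\|d\|^2\big),\quad \big(\operatorname{diag}(P,-Q),\ 0\big),$$

where $v,r,u,d\in\mathcal L_2$ and $P,Q\ge0$ are integrable. We claim that

$$a\le\mu\|Z\|_{\mathcal E}\qquad\text{for all }(Z,a)\in\mathcal C. \tag{6}$$

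By continuity in the coefficients and homogeneity, it suffices to treat combinations with integer coefficients. These are finite sums of generators, with repetitions. Such a sum is described by families $v,r$ of $p$ signals and $u,d$ of $q$ signals. Adding zero signals, we may assume $p=q\ge m+l$. Then

$$Z=X^*X-\tilde X^*\tilde X+\operatorname{diag}(P,-Q),\qquad X=[V-R\ \ W],\qquad \tilde X=[Y\ \ U-D],$$

and $a=\|v\|^2+\|u\|^2-\gamma^2\varrho^2$, where $\varrho^2=\|r\|^2+\|d\|^2$.

At each frequency choose a contraction $K(\omega)$ that minimises the left side in Lemma 3 for these $X$ and $\tilde X$. The cost is measurable in $\omega$ and continuous in $K$ on a compact set, so the minimiser can be chosen measurably (Aliprantis and Border, 2006, Theorem 18.19). Integration gives

$$\|V-R-K^*Y\|^2+\|U-D-KW\|^2\le\|Z\|_{\mathcal E}.$$

Lemma 2, the triangle inequality and the Cauchy–Schwarz inequality now give

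$$\|v\|^2+\|u\|^2\le\Gamma_{\rm c}^2\big(\varrho+\|Z\|_{\mathcal E}^{1/2}\big)^2\le\gamma^2\varrho^2+\mu\|Z\|_{\mathcal E}.$$

This is (6).

The functional $\phi(Z)=\inf\{\mu\|Z+Z'\|_{\mathcal E}-a:(Z',a)\in\mathcal C\}$ satisfies $|\phi(Z)|\le\mu\|Z\|_{\mathcal E}$ by (6). It is sublinear because $\mathcal C$ is a convex cone. The Hahn–Banach theorem gives a multiplier with $\langle\Pi,\cdot\rangle\le\phi$. For $(Z,a)\in\mathcal C$ we have $\phi(-Z)\le-a$, and hence $\langle\Pi,Z\rangle\ge a$. On the first two kinds of generator this is (3) and (4). On the third it says that $\Pi_{11}\ge0$ and $\Pi_{22}\le0$.

Finally, let $c$ bound the gains of both systems. For small $\delta>0$, the multiplier $(\Pi+\delta\operatorname{diag}(I,-I))/(1-\delta c^2)$ is positive-negative. It satisfies (3) and (4) with $\gamma^2/(1-\delta c^2)$ in place of $\gamma^2$. This proves the formula for $\Gamma_{\rm c}$.

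For $\Gamma_{\rm o}$, omit the third kind of generator and the last perturbation, and minimise over unitary matrices. ∎

**Corollary 1.** *Some multiplier separates $(\Delta_1,\Delta_2)$ if and only if $\Gamma_{\rm o}<\infty$. Moreover, the following are equivalent:*

1. *a positive-negative multiplier separates $(\Delta_1,\Delta_2)$;*
2. *one multiplier separates $(\tau\Delta_1,\tau\Delta_2)$ for all $\tau\in[0,1]$;*
3. $\Gamma_{\rm c}<\infty$.

**Proof:** Conditions (3) and (4) with $r=0$ and $d=0$ give (1). So a finite $\Gamma_{\rm o}$ or $\Gamma_{\rm c}$ yields a separating multiplier of the stated kind.

Conversely, assume (1) and let $c$ bound both gains. Replace $\Pi$ by $\frac2\delta(\Pi+\delta\operatorname{diag}(I,0))$, with $\delta=\epsilon/(1+c^2)$. Then $\sigma_\Pi(v,\Delta_1v)\ge2\|v\|^2$ and $\sigma_\Pi(\Delta_2u,u)\le-2\|u\|^2$. Inserting $r$ changes the first form by at most

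$$\|\Pi\|_\infty\big(2\sqrt{1+c^2}\,\|v\|\|r\|+\|r\|^2\big)\le\|v\|^2+\gamma^2\|r\|^2$$

for large $\gamma$. This gives (3), and (4) follows in the same way. By the first part of the proof of Theorem 1, $\Gamma_{\rm o}<\infty$. If $\Pi_{11}\ge0$ and $\Pi_{22}\le0$, then also $\Gamma_{\rm c}<\infty$.

The remaining steps are those of Carrasco and Seiler (2017, Section 6.2). Statement 2 at $\tau=0$ forces $\Pi_{11}\ge0$ and $\Pi_{22}\le0$, so it implies statement 3. Statement 1 implies statement 2, because $\sigma_\Pi(v,\tau\Delta_1v)$ is concave in $\tau$, $\sigma_\Pi(\tau\Delta_2u,u)$ is convex in $\tau$, and the required inequalities hold at $\tau=0$ and $\tau=1$. ∎

## 4. Doubly-hard factorizations

Theorem 1 produces a measurable multiplier, whereas the factorization results concern rational ones. A positive-negative $\Pi\in\mathbf{RL}_\infty$ can be written as $\Psi^\sim J\Psi$, with $J=\operatorname{diag}(I_m,-I_l)$ and $\Psi,\Psi^{-1}\in\mathbf{RH}_\infty$ (Seiler, 2015). This factorization is *doubly-hard*: for causal bounded systems, each inequality in (1) implies its truncated time-domain version (Carrasco and Seiler, 2017, Theorem 2). We obtain a rational multiplier under the following assumptions.

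**Definition 3.** A system $\Delta$ has *(exponentially) fading memory* if there are $c,\lambda>0$ such that, for all $T>0$ and $x,x'\in\mathcal L_{2e}$,

$$\int_0^Te^{2\lambda t}|\Delta x-\Delta x'|^2dt\le c^2\int_0^Te^{2\lambda t}|x-x'|^2dt. \tag{7}$$

It is *strictly proper* if $\Delta=\frac1{s+1}\tilde\Delta$, where $\tilde\Delta$ has fading memory.

Stable rational systems, delays and static Lipschitz nonlinearities that vanish at zero have fading memory. So do their sums and cascades.

Since (7) holds for every $T$, it survives multiplication of the weight by any nonnegative nonincreasing function. In particular, $\Delta$ is Lipschitz on $\mathcal L_2$ with constant $c$. Also, if $x=x'$ on $[a,a']$, then

$$\int_a^{a'}|\Delta x-\Delta x'|^2dt\le c^2\int_0^ae^{-2\lambda(a-t)}|x-x'|^2dt. \tag{8}$$

**Lemma 4.** *Let $\Delta_1$ have fading memory and let $\Delta_2$ be strictly proper. Then every network is well-posed. If $\Gamma_{\rm c}<\infty$, a positive-negative multiplier in $\mathbf{RL}_\infty$ separates the pair.*

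**Proof:** See Appendix C. ∎

**Theorem 2.** *Let $\Delta_1$ have fading memory and let $\Delta_2$ be strictly proper. The following are equivalent:*

1. *the pair is separated by a rational positive-negative multiplier with a doubly-hard factorization;*
2. *all networks with $\|K\|\le1$ are stable, with a common bound on their gains.*

**Proof:** Statement 1 gives $\Gamma_{\rm c}<\infty$ by Corollary 1, and Lemmas 4 and 1 then give statement 2. Statement 2 gives $\Gamma_{\rm c}<\infty$, so Lemma 4 and the factorization results above give statement 1. ∎

## 5. Scalar homotopy *vs* matrix homotopy

Both examples satisfy the assumptions of Theorem 2.

**Example 1.** Let $\Delta_1v=\max(v,0)$ and $\Delta_2=G=-k/(s+1)^3$, with $k>0$. As in Ebihara et al. (2021), we exploit the sign of $w=\Delta_1v$. Take

$$\Pi=\begin{bmatrix}0&1\\1&-2-G-G^\sim\end{bmatrix}.$$

Since $w\ge0$ and $Gw\le0$, for $\tau\in[0,1]$ we have

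$$\sigma_\Pi(v,\tau w)=2\tau(1-\tau)\|w\|^2-2\tau^2\langle w,Gw\rangle\ge0,\qquad \begin{bmatrix}G\\1\end{bmatrix}^\sim\Pi\begin{bmatrix}G\\1\end{bmatrix}=-2.$$

The IQC theorem therefore proves stability for every $k$.

Now let $k\ge16$, so that $K=\sqrt{8/k}\,[1\ \ {-1}]$ is a contraction. Take $v=(x,-x)$ and $u=K\Delta_1v=\sqrt{8/k}\,x$. Then $d=0$ and $r_1=-r_2=(1-8G/k)x$. Since $G(j\sqrt3)=k/8$, we obtain $\Gamma(K)=\infty$. This network of three nodes rules out every positive-negative multiplier.

**Example 2.** Let $\Delta_1$ be the unit saturation and $\Delta_2=\frac k{s+1}\operatorname{dz}$, where $\operatorname{dz}(x)=x-\operatorname{sat}(x)$ and $k>0$. Put $\alpha_p=k(1-p^{-1/2})$.

If $K$ is a contraction with $p$ columns, each entry of $Kw(t)$ has modulus at most $\sqrt p$. On this range $|\operatorname{dz}(x)|\le(1-p^{-1/2})|x|$. Thus $\|y\|_T\le\alpha_p\|v\|_T+k\|d\|_T$, and the network is stable when $\alpha_p<1$.

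Conversely, let $K$ be orthogonal with first row $p^{-1/2}[1\ \cdots\ 1]$. Let $\chi$ be the indicator of $[0,T]$, and take $v_i=\max(1,\alpha_p)\chi$ and $u=Kw$. Then $d=0$ and $r_i=v_i-\frac{\alpha_p}{s+1}\chi$. Letting $T\to\infty$ gives $\Gamma(K)\ge1/(1-\alpha_p)$ if $\alpha_p<1$, and $\Gamma(K)=\infty$ otherwise.

Since $\alpha_1=0$, we have $\Gamma_{\rm s}<\infty$ for every $k$. A separating multiplier exists exactly when $k<1$, where the small-gain multiplier works. For $k=1$ every contractive network is stable, so the common bound in Theorem 2 cannot be omitted. For $k>1$ instability first occurs at $p=\lceil k^2/(k-1)^2\rceil$, so no fixed network size suffices.

## 6. Comparison between the linear and nonlinear cases

### 6.1 Stability results

Copies of a linear system commute with constant couplings. If $\Delta_2$ is linear and $K$ is orthogonal, the substitution $(u,d)\mapsto(K^\top u,K^\top d)$ splits the network into copies of the original loop. If both systems are linear, a singular value decomposition splits every contractive network into scalar loops and isolated nodes. Hence

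$$\Gamma_{\rm o}=\Gamma(1)\ \text{ if }\Delta_2\text{ is linear},\qquad \Gamma_{\rm c}=\Gamma_{\rm s}\ \text{ if both are linear}. \tag{9}$$

In these cases Corollary 1 reduces to the familiar losslessness of quadratic separation. We now show that linearity is essential in both.

**Lemma 5.** *Let $\Delta_2$ have fading memory. Let $K$ be a contraction with $p\ge2$ columns, indexed by $0,\dots,p-1$, such that $\mathcal N=K^\top\Delta_2K$ commutes with the cyclic permutation of the $p$ nodes. Suppose that a family $b=(b_0,\dots,b_{p-1})$ in $\mathcal L_{2e}$ has $b_0=0$ and $(\mathcal Nb)_0\ne0$. Then there is a system $\Delta_1$ for which every network is well-posed, $\Gamma_{\rm s}<\infty$ and $\Gamma(K)=\infty$.*

**Proof:** See Appendix D. ∎

The system $\Delta_1$ answers a large enough input with a fixed burst and then ignores its input for a while. In a single loop, the echo of the burst dies out during this pause. In the network, the bursts trigger other nodes and circulate indefinitely.

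**Theorem 3.**

*(a) Let $\Delta_2$ be any system with fading memory that is not linear. There is a system $\Delta_1$ such that the loops of $\tau\Delta_1$ and $\tau\Delta_2$, $\tau\in[0,1]$, are stable with a common gain bound, but no multiplier separates $(\Delta_1,\Delta_2)$.*

*(b) Let $G\in\mathbf{RH}_\infty$ be nonzero. There is a system $\Delta_1$ such that $G$ and $\Delta_1$ satisfy all hypotheses of the IQC theorem with a rational multiplier, but no positive-negative multiplier separates $(\Delta_1,G)$.*

*In both parts $\Delta_1$ is causal, bounded and time-invariant, but need not be continuous.*

**Proof:** (a) Let $K=I_3-\frac23\mathbf 1\mathbf 1^\top$, which is symmetric, orthogonal and circulant. For signals $x,x'$ put $b=K(2x+2x',x,x')$. Then $b_0=0$ and

$$3(\mathcal Nb)_0=\Delta_2(2x+2x')-2\Delta_2x-2\Delta_2x'.$$

Suppose that this vanishes for all $x,x'$. Taking $x'=0$ gives $\Delta_2(2x)=2\Delta_2x$, and so $\Delta_2$ is additive. Being Lipschitz on every $[0,T]$, it is linear, a contradiction. Thus Lemma 5 applies and gives $\Gamma_{\rm s}<\infty=\Gamma_{\rm o}$. The claim follows from Lemma 1 and Corollary 1.

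(b) Let $\Delta_2=G$, $K=[1\ \ 1]/\sqrt2$ and $b=(0,x)$ with $Gx\neq0$. Then $(\mathcal Nb)_0=Gx/2$. Lemma 5 gives $\Gamma_{\rm s}<\infty=\Gamma_{\rm c}$, so no positive-negative multiplier separates the pair.

For $\tau>0$ the loop of $G$ and $\tau\Delta_1$ is the network $\sqrt\tau$ after a rescaling of $u$ and $d$, so it is well-posed. For $\tau=0$ well-posedness is trivial. Taking $u=\sqrt\tau\Delta_1v$ in the network $\sqrt\tau$ gives $\|v\|\le\Gamma_{\rm s}\|v-\tau G\Delta_1v\|$. Following Iwasaki and Hara (1998), put

$$\Pi=[I\ \ {-G}]^\sim[I\ \ {-G}]-\epsilon\operatorname{diag}(0,I).$$

Then $\sigma_\Pi(v,\tau\Delta_1v)\ge(\Gamma_{\rm s}^{-2}-\epsilon\|\Delta_1\|^2)\|v\|^2\ge0$ for small $\epsilon>0$ and all $\tau\in[0,1]$. Also $\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]^\sim\Pi\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]=-\epsilon I$. These are the hypotheses of the IQC theorem. ∎

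### 6.2 Discussion

Part (a), together with (9) and Corollary 1, characterises linearity. A system with fading memory is linear if and only if a multiplier separates it from every system with which it forms a stable loop.

Part (b) settles the possibility raised by Carrasco and Seiler (2017). The advantage of the IQC theorem over positive-negative separation is real, and it occurs for every nonzero stable rational plant. Example 1 shows that it also occurs with a scalar, static, Lipschitz nonlinearity. The reason is that a positive-negative multiplier necessarily certifies networks that linearity does not decouple.

This limitation concerns positive-negative multipliers, and does not extend to all time-domain arguments. Scherer and Veenman (2018) give a dissipativity proof of the general IQC theorem, in which the finite-horizon constraint is obtained with the help of the plant.

## 7. Conclusion

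For two time-invariant systems, the existence of a positive-negative separating multiplier is a closed-loop property. It is equivalent to a uniform gain bound along the IQC homotopy, with the parameter ranging over all contractive matrices. Orthogonal matrices play the same role for unrestricted multipliers, and the multiplier bounds on the gain are exact in both cases. With fading memory and one strictly proper system, the contractive condition describes exactly the pairs covered by doubly-hard factorizations of rational positive-negative multipliers. We have not determined whether the system $\Delta_1$ in Theorem 3 can always be chosen Lipschitz.

## Appendix A. Proof of Lemma 2

Let $(\Gamma,\kappa)$ be $(\Gamma_{\rm c},0)$ or $(\Gamma_{\rm o},1)$, with $\Gamma$ finite, and put

$$E(K)=\|V-K^*Y\|^2+\|U-KW\|^2+\kappa\big(\|Y\|^2-\|K^*Y\|^2+\|W\|^2-\|KW\|^2\big).$$

The last bracket vanishes when $K$ is unitary-valued. So it suffices to prove

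$$\|v\|^2+\|u\|^2\le\Gamma^2E(K) \tag{10}$$

for every measurable contraction-valued $K$.

*Constant real $K$.* For $\kappa=0$, (10) is the definition of $\Gamma_{\rm c}$. For $\kappa=1$, apply the definition of $\Gamma_{\rm o}$ to the inputs $(v,0)$ and $(u,0)$ and to the Halmos dilation

$$\begin{bmatrix}K&(I-KK^\top)^{1/2}\\(I-K^\top K)^{1/2}&-K^\top\end{bmatrix},$$

which is orthogonal. The disturbances at the added nodes contribute exactly the last bracket.

*Trigonometric polynomials.* Let $K(\omega)=\sum_{|k|\le n}K_ke^{jkh\omega}$, with real $K_k$, $h>0$ and $\|K(\omega)\|\le1$. The real block Toeplitz matrix $\mathbf K=[K_{b-a}]_{a,b=1}^N$ is a contraction.

Apply the constant case to $\mathbf K$, giving the $a$th group of nodes the inputs $S_{ah}v$ and $S_{ah}u$. By time invariance, the signals of this group are represented by $e^{jah\omega}$ times $V,W,Y,U$. Write $\mathbf W$ and $\mathbf Y$ for the stacked outputs. For $n<a\le N-n$,

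$$(\mathbf K\mathbf W)_a=e^{jah\omega}K(\omega)W,\qquad (\mathbf K^\top\mathbf Y)_a=e^{jah\omega}K(\omega)^*Y.$$

Each of these groups contributes $E(K)$. The other $2n$ groups contribute an amount bounded independently of $N$. Thus

$$N(\|v\|^2+\|u\|^2)\le\Gamma^2\big((N-2n)E(K)+O(1)\big),$$

and (10) follows as $N\to\infty$.

*General $K$.* Set $K(-\omega)=\overline{K(\omega)}$. For each integer $n\geq1$, extend the restriction of $K$ to $(-n,n)$ periodically. Its Fejér means are contraction-valued trigonometric polynomials with real coefficients. Choose one within $2^{-n}$ of $K$ in $\mathcal L_2(-n,n)$. The chosen polynomials converge to $K$ almost everywhere, and dominated convergence gives (10). ∎

## Appendix B. Proof of Lemma 3

The argument is a quantitative form of the fact that equal Gram matrices have unitarily related factors, as used by Rantzer (1996). Append rows to obtain two matrices with the same number of rows, at least $m+l$:

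$$[V_e\ \ W_e]=\begin{bmatrix}V&W\\P^{1/2}&0\\0&0\end{bmatrix},\qquad [Y_e\ \ U_e]=\begin{bmatrix}Y&U\\0&Q^{1/2}\\0&0\end{bmatrix}.$$

Their Gram matrices are $A=X^*X+\operatorname{diag}(P,0)$ and $B=\tilde X^*\tilde X+\operatorname{diag}(0,Q)$. Their polar decompositions are $O_1A^{1/2}$ and $O_2B^{1/2}$, with isometries $O_1$ and $O_2$. Choose a unitary $O$ with $OO_1=O_2$. Then

$$\|V_e-O^*Y_e\|_F^2+\|OW_e-U_e\|_F^2=\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1 .$$

The last step is the inequality of Powers and Størmer (1970), valid for all $A,B\ge0$.

Let $K$ be the upper left $q\times p$ block of $O$. The appended rows of $Y_e$ and $W_e$ are zero. Hence the first $p$ rows of $V_e-O^*Y_e$ are $V-K^*Y$, and the first $q$ rows of $OW_e-U_e$ are $KW-U$. This proves the bound. If $P=0$, $Q=0$ and $p=q\ge m+l$, no rows need to be appended, and $K=O$. ∎

## Appendix C. Proof of Lemma 4

Write $\Delta_2=\frac1{s+1}\tilde\Delta_2$. Choose $c$ and $\lambda$ so that (7) holds for $\Delta_1$, $\Delta_2$ and $\tilde\Delta_2$.

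*Well-posedness.* Give $\mathcal L_2[0,T]$ the weight $e^{-2\nu t}$, $\nu>0$. In this norm $\Delta_1$ and $\tilde\Delta_2$ have Lipschitz constant $c$, and $1/(s+1)$ has gain at most $1/(1+\nu)$. For large $\nu$, the map $v\mapsto K^\top\Delta_2(K\Delta_1v+d)+r$ is a strict contraction. So (2) has a unique solution on every $[0,T]$, which gives a causal inverse.

*Smoothing in frequency.* Theorem 1 gives a positive-negative $\Pi$ with

$$\sigma_\Pi(v,\Delta_1v)\ge\|v\|^2,\qquad\sigma_\Pi(\Delta_2u,u)\le-\|u\|^2. \tag{11}$$

Put $B=\|\Pi\|_\infty$. For $a\in\mathbb R$, let $\chi_a$ be the indicator of $[a,a+T)$, and let $g(a)=\int_{-\infty}^ae^{-2\lambda(a-t)}|v|^2dt$.

The signal $\Delta_1(\chi_av)-\chi_a\Delta_1v$ vanishes before $a$. By (8), its energy is at most $c^2g(a)$ on $[a,a+T)$ and at most $c^2g(a+T)$ afterwards. Since $\int g=\|v\|^2/(2\lambda)$,

$$\frac1T\int_{\mathbb R}\|\Delta_1(\chi_av)-\chi_a\Delta_1v\|^2da\le\frac{c^2}{\lambda T}\|v\|^2. \tag{12}$$

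For $x\in\mathcal L_2$, Fubini's and Plancherel's theorems give

$$\frac1T\int_{\mathbb R}\|\chi_ax\|^2da=\|x\|^2,\qquad\frac1T\int_{\mathbb R}\sigma_\Pi(\chi_ax)\,da=\sigma_{\Pi_T}(x).$$

Here $\Pi_T$ is the convolution of $\Pi$ with the Fejér probability density $|\hat\chi_0(j\omega)|^2/(2\pi T)$. It is continuous and positive-negative, and $\|\Pi_T\|_\infty\le B$.

Apply (11) to $\chi_av$ and average over $a$. Use $|\sigma_\Pi(x)-\sigma_\Pi(x')|\le B(\|x\|+\|x'\|)\|x-x'\|$, the Cauchy–Schwarz inequality and (12). The result is

$$\sigma_{\Pi_T}(v,\Delta_1v)\ge\Big(1-\frac{2Bc\sqrt{1+c^2}}{\sqrt{\lambda T}}\Big)\|v\|^2 .$$

The same argument applies to $\Delta_2$. Fix $T$ so large that $\Pi_T$ satisfies (11) with both right sides multiplied by $3/4$.

*Continuity at infinity.* For $\Omega>0$ let

$$\rho(\omega)=\frac{\omega^2}{\omega^2+\Omega^2}=\frac12\int_0^\infty\Omega e^{-\Omega h}|e^{-j\omega h}-1|^2dh .$$

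For $w=\Delta_1v$, time invariance and the Lipschitz bound give $\|S_hw-w\|\le c\|S_hv-v\|$. Squaring and averaging over $h$ yields

$$\int\rho\,(c^2|\hat v|^2-|\hat w|^2)\,d\omega\ge0. \tag{13}$$

Define $\Pi'=(1-\rho)\Pi_T+\rho B\operatorname{diag}((1+2c^2)I,-I)$. This multiplier is positive-negative and continuous on $\mathbb R\cup\{\infty\}$. Moreover,

$$2B\rho\operatorname{diag}(c^2I,-I)\le\Pi'-\Pi_T\le2B\rho\operatorname{diag}((1+c^2)I,0).$$

By (13), passing from $\Pi_T$ to $\Pi'$ does not decrease the first form in (11). For $y=\Delta_2u$ we have $\rho|\hat y|^2\le\Omega^{-2}|\widehat{\tilde\Delta_2u}|^2$, so the second form increases by at most $2B(1+c^2)c^2\Omega^{-2}\|u\|^2$. For large $\Omega$, $\Pi'$ satisfies (11) with the factor $1/2$.

*Rational approximation.* Regard $\Pi'$ as a continuous function of $z=(1-j\omega)/(1+j\omega)$ on the unit circle. Its Fejér means are real-rational positive-negative multipliers, and they converge to it uniformly. Both systems are bounded, so a close enough approximation satisfies (11) with the factor $1/4$. ∎

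## Appendix D. Proof of Lemma 5

Node indices are taken modulo $p$, and $(Cx)_i=x_{i+1}$. Since $\|K\|\le1$, the system $\mathcal N$ satisfies (7) with the constants $c,\lambda$ of $\Delta_2$.

Choose $H>0$ with $2\theta:=\|(\mathcal Nb)_0\|_H>0$. By causality we may assume that $b$ vanishes after $H$. Choose $L\ge2H$ so large that

$$\eta:=c\|b\|\sum_{k\ge1}e^{-\lambda(k(L-H)-H)}\le\theta/4 .$$

For a signal $x$, let $e_x(t)=\big(\int_{t-H}^t|x|^2\big)^{1/2}$. This is continuous in $t$.

*Step 1: a periodic wave.* Put $w^\circ=\sum_{n\ge0}S_{nL}C^nb$ and $v^\circ=\mathcal Nw^\circ$. Define $f_n\in\mathcal L_2[0,L]$ by $f_n(t)=C^{-n}v^\circ(nL+t)$. We have $w^\circ-S_LCw^\circ=b$ and $\mathcal N(S_LCw^\circ)=S_LCv^\circ$. Hence (8) gives

$$\|f_n-f_{n-1}\|_L\le c\|b\|e^{-\lambda(nL-H)},\qquad n\ge1 .$$

So $f_n$ converges geometrically to a limit $f=(f^0,\dots,f^{p-1})$, and $\|f-f_0\|_L\le\eta$. Also $f_0=\mathcal Nb$ on $[0,L]$, and by (8) its norm on $[L-H,L]$ is at most $\eta$.

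Define $pL$-periodic functions on $\mathbb R$ by $\bar v(nL+t)=f^n(t)$ and $\bar w(nL+t)=b_n(t)$, for $n\in\mathbb Z$ and $0\le t<L$. On $[0,\infty)$ we have

$$w_i^\circ=\bar w(\cdot+iL),\qquad v_i^\circ-\bar v(\cdot+iL)\in\mathcal L_2 . \tag{14}$$

The estimates above give $e_{\bar v}(0)\le2\eta<\theta$ and $e_{\bar v}(H)\ge2\theta-\eta>\theta$. Let $t_*\in(0,H)$ be the first positive time at which $e_{\bar v}=\theta$, and put $\Theta=pL-t_*$. Let $\beta$ equal $\bar w$ on $[0,pL]$ and zero elsewhere. It is supported in $[L,(p-1)L+H]$, and $\|\beta\|=\|b\|$.

*Step 2: the system.* For an input $v$ define the firing times

$$t_1=\min\{t\ge0:e_v(t)\ge\theta\},\qquad t_{n+1}=\min\{t\ge t_n+\Theta:e_v(t)\ge\theta\}.$$

The sequence stops if a set is empty. Put

$$\Delta_1v=\sum_n\beta(\cdot-t_n+t_*).$$

The $n$th burst is supported in

$$[\,t_n+(L-H),\ t_n+\Theta-(L-H)\,]. \tag{15}$$

The operator is time-invariant, because delaying $v$ delays every firing time by the same amount. The bursts are disjoint. The windows $[t_n-H,t_n]$ are also disjoint, and each holds input energy at least $\theta^2$. Hence $\|\Delta_1v\|_T\le(\|b\|/\theta)\|v\|_T$.

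By (15), the output up to time $t+L-H$ depends only on the input up to time $t$. So $\Delta_1$ is causal, and every network is solved uniquely and causally on successive intervals of length $L-H$.

*Step 3: $\Gamma_{\rm s}<\infty$.* Take an $\mathcal L_2$ solution of the network $\tau\in[0,1]$, with $w=\Delta_1v$. By the Lipschitz bound,

$$v=\tau\Delta_2(\tau w)+g,\qquad\|g\|\le\|r\|+c\|d\|.$$

By (15), $w$ vanishes on $[t_n-H,t_n]$, and burst $n-k$ has ended by time $t_n-k(L-H)$. So (8) gives $e_{\Delta_2(\tau w)}(t_n)\le\eta$, and therefore $e_g(t_n)\ge\theta/2$.

There are thus at most $4\|g\|^2/\theta^2$ firing times, and $\|w\|\le2\|b\|\|g\|/\theta$. Together with $\|u\|\le\|w\|+\|d\|$ and $\|v\|\le c\|u\|+\|r\|$, this bounds $\Gamma(\tau)$ independently of $\tau$.

*Step 4: $\Gamma(K)=\infty$.* Fix an integer $N\ge2$, and at node $i$ use the shifted time $t'=t+iL$. Let $v_i(t)=\bar v(t')$ for $pL-H\le t'\le NpL$, and $v_i(t)=0$ otherwise.

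For $pL\le t'\le NpL$ we have $e_{v_i}(t)=e_{\bar v}(t')$. Outside this interval, $e_{v_i}(t)\le e_{\bar v}(0)<\theta$. Since $t_*+\Theta=pL$, node $i$ fires exactly at $t'=npL+t_*$, for $n=1,\dots,N-1$. Hence $w_i=\Delta_1v_i$ equals $\bar w(t')$ for $pL\le t'\le NpL$ and vanishes otherwise.

Let $\chi$ be the indicator of $[0,NpL]$. By (14), $\|v-\chi v^\circ\|$ and $\|w-\chi w^\circ\|$ are bounded independently of $N$. So is $\|\mathcal N(\chi w^\circ)-\chi v^\circ\|$, by causality, (8) and the periodicity of $w^\circ$.

Take $u=Kw$. Then $d=0$, and $r=v-\mathcal Nw$ is bounded in $\mathcal L_2$ independently of $N$, because $\mathcal N$ is Lipschitz. On the other hand, $\|v\|^2\ge(N-1)\theta^2$. Letting $N\to\infty$ gives $\Gamma(K)=\infty$. ∎
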